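\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Continuous Scalar Makes a Cascade Layer Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of a cascade residual network receives the input $x\in[-1,1]^n$ and a single number $g(x)$. We show that for a generic continuous $g$, one such layer with fixed weights and $\exp(O(\sqrt n\log^2 n))$ units represents every continuous function exactly. Only the transfer functions of the units depend on the target. This is a form of Kolmogorov's superposition theorem in which all inner functions are linear combinations of the coordinates and one nonlinear function. We also show that a compact subset of $\R^d$, $d\ge2$, can be deformed into a set on which a single layer represents every continuous function if and only if it has empty interior.
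\end{abstract}

\section{Introduction}

In the cascade residual networks of \citet{mccane}, each layer after the first sees the input $x\in I^n=[-1,1]^n$ and one number $g(x)$ computed by the layer before it. Their analysis counts this number as a cost, since it raises the dimension of the approximation problem from $n$ to $n+1$. For narrow networks, the same paper uses a single number in another way, as an index along a Hilbert curve. In the limit such an index is as useful as a number can be. If $H:[0,1]\to I^n$ is the curve and $g$ is a right inverse of it, then $f=(f\circ H)(g)$, so one unit with a suitable continuous transfer function represents any continuous $f$ \citep[see also][]{schmidt}. For $n\ge2$, however, the index is discontinuous, and no continuous scalar can replace it because none is injective. The raw input alone is not enough either: finitely many ridge functions in fixed directions never represent all continuous functions on the cube.

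A cascade layer has both resources. Can a \emph{continuous} scalar, together with the raw input, do the work of the Hilbert index? That is, are there a continuous $g$ and finitely many weights $w_k\in\R^{n+1}$ such that every continuous $f$ has the form
\begin{equation}\label{eq:main}
f(x)=\sum_{k=1}^N\Phi_k\big(\ip{w_k}{(x,g(x))}\big)
\end{equation}
with continuous $\Phi_k:\R\to\R$?

The closest earlier results need many nonlinear features or infinitely many units. The theorems of \citet{kolmogorov} and \citet{ostrand} feed $2n+1$ nonlinear features to the last layer, and \citet{sternfeld} proved that this layer needs $2n+1$ units. \citet{sprecher} builds the features from shifts of one univariate function, but there are still $2n+1$ of them. Representation by ridge functions in fixed directions on subsets of $\R^d$ is treated by \citet{pinkus} and \citet{ismailov}; our question is whether such a subset can be a hypersurface. The counterpart with infinitely many directions is a Helson set, on which every continuous function is an absolutely convergent Fourier integral. \citet{mcgehee} constructed Helson manifolds of high codimension, and \citet{muller} constructed a Helson surface in $\R^3$. There are also networks of fixed size that approximate every continuous function, some with a layer of width one \citep{maiorov,yarotsky,cheng}, but their weights change with the accuracy. We know of no representation of the form \eqref{eq:main} for any $n\ge2$.

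We show that \eqref{eq:main} holds in every dimension, for a generic $g$, with a number of units that is subexponential in $n$ (Theorem~\ref{thm:cascade}). The number of inputs that the last layer of an exact representation needs therefore falls from $2n+1$ to $n+1$, which is optimal. Theorem~\ref{thm:invertible} and Corollary~\ref{cor:width} determine this number for compact input spaces in general.

\section{Definitions}

Throughout, $n\ge1$, $d=n+1$ and $\gamma=1/(8d)$. The Euclidean norm is written $|\cdot|$.

\begin{definition}[Norm; generic]
For a compact metric space $X$, let $C(X)$ be the space of continuous real functions with $\norm f=\max_X|f|$. A property holds for a \emph{generic} point of a completely metrizable space if it holds on a countable intersection of dense open sets. Such an intersection is dense by Baire's theorem.
\end{definition}

\begin{definition}[Layer]
A \emph{layer} with $d$ inputs, $N$ units and weights $W=(w_1,\dots,w_N)$, $w_k\in\R^d$, is a function
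\[
F(p)=\sum_{k=1}^N\Phi_k(\ip{w_k}{p}),\qquad p\in\R^d,
\]
whose \emph{transfer functions} $\Phi_k:\R\to\R$ are continuous. The choice $\Phi_k=a_k\sigma(\cdot+b_k)$ gives the usual shallow network. A \emph{cascade layer} is a layer evaluated at $p=(x,g(x))$.
\end{definition}

\begin{definition}[Universal map]
A continuous map $G$ from $X$ to a Euclidean space is \emph{universal for $W$} if every $f\in C(X)$ equals $F\circ G$ for some layer $F$ with weights $W$.
\end{definition}

The remaining definitions are used only in the proofs.

\begin{definition}[Frames; $V$]
For $1\le j\le 2d^2$, the $j$th \emph{general frame} consists of the vectors
\[
(1,k,\dots,k^{d-1}),\qquad (j-1)d<k\le jd,
\]
and the $j$th \emph{upright frame} consists of $(j,j^2,\dots,j^n,1)$ and the vectors
\[
(1,k,\dots,k^{n-1},0),\qquad (j-1)n<k\le jn.
\]
Here $j$ and $k$ are integers. By the Vandermonde determinant, each frame is a basis of $\R^d$. Let $V\subset\mathbb Z^d$ be the union of all frames, so that $|V|\le4d^3$.
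\end{definition}

\begin{definition}[Box]
A \emph{box} with frame $v_1,\dots,v_d$ is a nonempty set
\[
\{p:\alpha_i<\ip{v_i}{p}<\alpha_i'\ \text{ for }1\le i\le d\}.
\]
The numbers $\alpha_i,\alpha_i'$ are its \emph{offsets}, and its boundary is the union of $2d$ closed \emph{faces}. A box with an upright frame has the form
\begin{equation}\label{eq:box}
\{(x,z):x\in P,\ a^-(x)<z<a^+(x)\},
\end{equation}
where $P\subset\R^n$ is an open parallelepiped and $a^\pm$ are affine. Such a box \emph{straddles} a function $g_0:\R^n\to\R$ if $a^-<g_0<a^+$ on $\overline P$.
\end{definition}

\begin{definition}[$\rho$-system]
A \emph{facet} is a nonempty compact set $Q\subset\R^d$, together with a point $p_Q\in\R^d$, its \emph{anchor}, and an affine form
\[
L_Q(p)=\ip{v_Q}{p}-c_Q,\qquad v_Q\in V,\quad c_Q\in\Q,
\]
that vanishes on $Q$. We call $v_Q$ its \emph{normal} and $H_Q=\{L_Q=0\}$ its \emph{hyperplane}. Given $\rho>0$, write
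\[
Q\to Q'\quad\text{if}\quad |p_Q-p_{Q'}|\ge\rho\ \text{ and }\ H_Q\cap Q'\ne\emptyset .
\]
A finite family of facets is a \emph{$\rho$-system} if:
\begin{itemize}
\item[(S1)] every point of $Q$ is within distance $\rho$ of $p_Q$;
\item[(S2)] whenever the hyperplanes of distinct members have a common point, their normals are linearly independent;
\item[(S3)] there is no pair with both $Q\to Q'$ and $Q'\to Q$.
\end{itemize}
By (S2), at most $d$ of the hyperplanes pass through any point, and a member is determined by the pair $(v_Q,c_Q)$.
\end{definition}

\section{Representation Bounds}

We begin with the classical result, stated in our terms for comparison.

\begin{theorem}[\citealp{kolmogorov,ostrand,sternfeld}]\label{thm:classical}
Let $X$ be a compact metric space of covering dimension $n$. Some $G:X\to\R^{2n+1}$ is universal for the $2n+1$ coordinate vectors. If $n\ge2$, no map on $X$ is universal for a list of fewer than $2n+1$ weights.
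\end{theorem}

Our plan is to approximate the graph of $g$ by a surface made of small flat pieces. A unit whose weight is normal to a piece can write a value of $f$ on that piece. It also writes the same value along the whole hyperplane, which cuts the surface in distant places where the value is wrong. In the usual proof of Theorem~\ref{thm:classical}, the right values outnumber the wrong ones. Here a point may lie on one right hyperplane and $n$ wrong ones.

Condition (S3) gives another way to recognise the right one. At a point of $Q$, every distant facet whose hyperplane is present has an arrow to $Q$, while $Q$ has an arrow to none of them. Lemma~\ref{lem:cover} constructs surfaces with this property, and Lemma~\ref{lem:decode} shows that a single layer can carry out the test.

\begin{lemma}[Covering]\label{lem:cover}
Let $K\subset\R^d$ be compact and $\rho>0$. Then $K$ is covered by finitely many boxes of diameter less than $\rho$, each containing an anchor in $K$, whose faces form a $\rho$-system when each face is given the anchor of its box. If $K=\{(x,g_0(x)):x\in I^n\}$ for a continuous $g_0:\R^n\to\R$, the boxes can be chosen to straddle $g_0$.
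\end{lemma}

\begin{proof}
Use general frames for the first assertion and upright frames for the second. Say that a vector \emph{spoils} a frame if it is orthogonal to a member of the frame. Counting roots of polynomials shows that a nonzero vector spoils at most $d-1$ general frames, and that a vector $(h,z)\in\R^n\times\R$ with $h\ne0$ spoils at most $n+(n-1)$ upright frames. In either case, the difference of two distinct points of $K$ spoils fewer than $2d$ frames. Hence any $d$ such differences leave one of the $2d^2$ frames unspoiled.

By compactness there is $\delta\in(0,\rho)$ with the following property. If $p,q_1,\dots,q_s\in K$, $s\le d$, and $|q_i-p|\ge\rho$ for all $i$, then some frame satisfies
\begin{equation}\label{eq:margin}
|\ip{v}{q_i-p}|>2\delta|v|\qquad\text{for all its members $v$ and all $i$.}
\end{equation}

Write $K$ as a finite union of compact sets $K_1,K_2,\dots$ of diameter less than $\rho$. We cover these in turn by boxes of diameter less than $\delta$, keeping the faces a $\rho$-system. Suppose that the sets before $K_u$ have been covered, and call the faces constructed so far \emph{old}.

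For $p\in K_u$, list the old faces $Q'$ with $p\in H_{Q'}$ and $|p_{Q'}-p|\ge\rho$. There are at most $d$ of them. Choose a frame satisfying \eqref{eq:margin} for their anchors. With this frame, choose a box containing $p$, of diameter less than $\delta$, whose closure misses every old hyperplane that does not contain $p$. Its anchor is $p$. In the graph case we make the box straddle $g_0$ by first fixing $a^-$ and $a^+$ and then shrinking $P$. Finitely many of these boxes cover $K_u$; keep only those.

All these requirements, including the covering of $K_u$, survive small changes in the new offsets. Adjust those offsets one at a time to rational values for which (S2) continues to hold. This excludes only finitely many values at each step. Indeed, for a new hyperplane with normal $v$, we need only avoid the value of $\ip v\cdot$ on each nonempty intersection of previous hyperplanes on which $\ip v\cdot$ is constant.

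Condition (S1) is clear. There are no arrows between two new faces, because their anchors lie in $K_u$. Suppose that $Q'\to Q$, where $Q'$ is old and $Q$ is new with anchor $p$. Then $H_{Q'}$ meets the closure of the box of $Q$, so $p\in H_{Q'}$ and $Q'$ was on the list for $p$. For $q\in Q$ and $q'\in Q'$, \eqref{eq:margin} gives
\[
|L_Q(q')|=|\ip{v_Q}{q'-q}|\ge|\ip{v_Q}{p_{Q'}-p}|-2\delta|v_Q|>0 .
\]
Thus $H_Q$ misses $Q'$, which proves (S3).
\end{proof}

The next proof borrows two devices. Rationally independent weights that keep rational data apart are standard in proofs of Kolmogorov's theorem \citep{sprecher,kahane}. The use of a Chebyshev polynomial to test at low degree whether a count is zero comes from \citet{linial} and \citet{nisan}.

\begin{lemma}[Decoding]\label{lem:decode}
There are an absolute constant $c$ and, for each $d\ge2$, a list $W_d$ of
\begin{equation}\label{eq:size}
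N\le\exp\big(c\sqrt d\,\log^2d\big)
\end{equation}
weights in $\R^d$ with the following property. Let $f:\R^d\to[-1,1]$ satisfy $|f(p)-f(q)|\le\gamma$ whenever $|p-q|\le2\rho$, and let $\mathcal F$ be a $\rho$-system. Then some layer $F$ with weights $W_d$ and transfer functions bounded by $1$ satisfies
\[
|f-F|\le1-5\gamma\qquad\text{on every facet of }\mathcal F.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.}
Let $\ell=\lceil\sqrt d\log_2(16d)\rceil$ and let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. Then
\[
\mathsf T_\ell(1+1/d)\ge\tfrac12(1+d^{-1/2})^\ell\ge\tfrac12\,2^{\ell/\sqrt d}\ge8d .
\]
So the polynomial $\chi(s)=\mathsf T_\ell(1+(1-s)/d)^2/\mathsf T_\ell(1+1/d)^2$, of degree $2\ell$, satisfies
\begin{equation}\label{eq:chi}
\chi(0)=1,\qquad 0\le\chi(s)\le\gamma\quad(1\le s\le d).
\end{equation}
Put $r=\min(2\ell+1,d)$. Let $\mathcal S$ be the collection of subsets $\Sigma\subset V$ with $1\le|\Sigma|\le r$, and put $A=2^r|\mathcal S|\le(8d^3)^r$.

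Let $\beta(s)=\max(0,1-|s|)$ and let $t$ be a standard Gaussian vector in $\R^V$. We choose $M\ge dA/\gamma$ and vectors $t^1,\dots,t^M\in\R^V$ whose $M|V|$ coordinates are algebraically independent over $\Q$, and which satisfy
\begin{equation}\label{eq:sample}
\Big|\frac1M\sum_{j=1}^M\beta(\ip{t^j}{y})-\E\,\beta(\ip ty)\Big|\le\frac\gamma A
\qquad\text{for all }y\in\R^V .
\end{equation}
To do so, take independent copies of $t$. Algebraic independence holds almost surely. By the theorem of \citet{vc}, for $0<\tau<1/2$, a sample whose size is at least a constant times $|V|\tau^{-2}\log(|V|/\tau)$ estimates the probabilities of all half-spaces of $\R^V$ simultaneously to within $\tau$, with probability at least $1/2$. A slab is a difference of two nested half-spaces, and $\beta(s)=\int_0^1\mathbf 1[\,|s|\le u\,]\,du$. Taking $\tau=\gamma/(2A)$ therefore gives \eqref{eq:sample}, with $\log M=O(r\log d)$.

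The list $W_d$ consists of the vectors
\[
w_{j,\Sigma}=\sum_{v\in\Sigma}t^j_v\,v,\qquad 1\le j\le M,\quad\Sigma\in\mathcal S .
\]
Its length $N=M|\mathcal S|$ satisfies \eqref{eq:size}, and it does not depend on $f$, $\rho$ or $\mathcal F$.

\emph{Step 2: the test.}
For $R\subset\mathcal F$ let $\deg_RQ$ be the number of $Q'\in R$ with $Q\to Q'$, and define
\[
D(R)=\frac1d\sum_{Q\in R}f(p_Q)\,\chi(\deg_RQ).
\]
We claim that
\begin{equation}\label{eq:test}
|f(p)-D(R)|\le1-7\gamma
\quad\text{if $p\in Q\in R$ and }\ Q\cap\bigcap_{Q'\in R}H_{Q'}\ne\emptyset .
\end{equation}
Under these conditions $|R|\le d$. Call $Q'\in R$ \emph{near} if $|p_{Q'}-p_Q|<\rho$ and \emph{far} otherwise. Every far $Q'$ has $Q'\to Q$, so $0\le\chi(\deg_RQ')\le\gamma$. By (S3), $Q$ has no arrow to a far member, and by definition it has none to a near member. Hence $\chi(\deg_RQ)=1$. Every near $Q'$ has $0\le\chi(\deg_RQ')\le1$ and, by (S1), $|f(p_{Q'})-f(p)|\le\gamma$. It follows that
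\[
|D(R)-\lambda f(p)|\le\gamma,\qquad\text{where}\quad
\lambda=\frac1d\sum_{Q'\text{ near}}\chi(\deg_RQ')\in[1/d,1].
\]
Since $1/d=8\gamma$, this proves \eqref{eq:test}.

As a function of the indicators $\mathbf 1[Q\in R]$, $D$ is a polynomial of degree at most $2\ell+1$ with no constant term. Thus
\begin{equation}\label{eq:mobius}
D(R)=\sum_{S\subset R}a_S,\qquad a_S=\sum_{R\subset S}(-1)^{|S\setminus R|}D(R),
\end{equation}
where $a_S=0$ unless $1\le|S|\le2\ell+1$. By \eqref{eq:chi}, $|D(R)|\le1$ when $|R|\le d$. So $|a_S|\le2^r$ when $|S|\le r$.

\emph{Step 3: the layer.}
Call $S\subset\mathcal F$ \emph{admissible} if $1\le|S|\le r$ and its members have distinct normals. Let $\Sigma(S)\in\mathcal S$ be its set of normals, and put
\[
L_{j,S}(p)=\sum_{Q\in S}t^j_{v_Q}L_Q(p)=\ip{w_{j,\Sigma(S)}}{p}-c_{j,S},
\qquad c_{j,S}=\sum_{Q\in S}t^j_{v_Q}c_Q .
\]
For fixed $j$ and $\Sigma$, the numbers $c_{j,S}$ with $\Sigma(S)=\Sigma$ are distinct. This is because the $c_Q$ are rational, the $t^j_v$ are linearly independent over $\Q$, and $(v_Q,c_Q)$ determines $Q$. Choose $\eta>0$ so small that:
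\begin{itemize}
\item[(a)] for each $j$ and $\Sigma$, these numbers are more than $2\eta$ apart;
\item[(b)] if some of the forms $L_{j,S}$ all have absolute value less than $\eta$ at one point of a facet $Q$, then they have a common zero in $Q$.
\end{itemize}
Condition (b) can be met because there are finitely many facets and families of forms. For a family with no common zero on the compact set $Q$, the largest absolute value has a positive minimum on $Q$.

Define
\begin{equation}\label{eq:F}
F(p)=\frac1M\sum_{j=1}^M\ \sum_{S\text{ admissible}}a_S\,\beta\big(L_{j,S}(p)/\eta\big).
\end{equation}
The terms with a given $j$ and $\Sigma(S)=\Sigma$ together form one unit with weight $w_{j,\Sigma}$. By (a), at most one of them is nonzero at any point. So $F$ is a layer with weights $W_d$, and its transfer functions are bounded by $2^r/M\le1$. Moreover, at any point, the absolute values of all terms with a given $j$ sum to at most $A/M$.

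\emph{Step 4: removing coincidences.}
Fix $Q\in\mathcal F$ and $p\in Q$. By (b), there is $p^*\in Q$ at which every form with $|L_{j,S}(p)|<\eta$ vanishes. Let
\[
T=\{Q'\in\mathcal F:p^*\in H_{Q'}\}.
\]
Then $Q\in T$, $|T|\le d$, and the members of $T$ have distinct normals. In particular every $S\subset T$ with $a_S\ne0$ is admissible, and $\sum_{S\subset T}|a_S|\le A$.

Call $j$ \emph{exceptional} if $|L_{j,S}(p)|<\eta$ for some admissible $S\not\subset T$. In that case
\[
\sum_{Q'\in S}t^j_{v_{Q'}}L_{Q'}(p^*)=0
\]
is a nontrivial linear relation among the coordinates of $t^j$, with coefficients in the field $\Q(p^*)$. If $e$ indices are exceptional, the field $\Q(p^*,t^1,\dots,t^M)$ is therefore generated over $\Q$ by $d+M|V|-e$ elements. It contains $M|V|$ algebraically independent elements, so $e\le d$. Hence the terms of \eqref{eq:F} with $S\not\subset T$ contribute at most $dA/M\le\gamma$ at $p$.

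Put $y_{Q'}=L_{Q'}(p)/\eta$. Applying \eqref{eq:sample} to each remaining $S$ gives
\begin{equation}\label{eq:theta}
\Big|F(p)-\sum_{S\subset T}a_S\Theta_S\Big|\le2\gamma,
\qquad\text{where}\quad
\Theta_S=\E\,\beta\Big(\sum_{Q'\in S}t_{v_{Q'}}y_{Q'}\Big).
\end{equation}

\emph{Step 5: the layer averages the test.}
The function $\beta$ is the characteristic function of the probability measure $d\mu(\xi)=(1-\cos\xi)/(\pi\xi^2)\,d\xi$. Since the coordinates of $t$ are independent standard Gaussians,
\[
\Theta_S=\int\prod_{Q'\in S}\exp(-\xi^2y_{Q'}^2/2)\,d\mu(\xi).
\]
Draw $\xi$ from $\mu$. Given $\xi$, form a random set $R\subset T$ by including each $Q'$ independently with probability $\exp(-\xi^2y_{Q'}^2/2)$. Then $\Theta_S=\Pr(S\subset R)$, and \eqref{eq:mobius} gives
\[
\sum_{S\subset T}a_S\Theta_S=\E\,D(R).
\]
Because $y_Q=0$, we have $Q\in R$ with probability one. All hyperplanes of $R$ contain $p^*\in Q$, so \eqref{eq:test} applies. Together with \eqref{eq:theta}, it gives $|f(p)-F(p)|\le1-7\gamma+2\gamma$.
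\end{proof}

A fixed reduction of the error leads to exact representation by the category argument of \citet{hedberg} and \citet{kahane}, which we include for completeness.

\begin{lemma}[Iteration]\label{lem:baire}
Let $X$ be a compact metric space, let $\mathcal G$ be completely metrizable, and let $\theta\mapsto G_\theta$ be a continuous map from $\mathcal G$ to $C(X,\R^d)$. For $f\in C(X)$ with $\norm f\le1$, let $U(f)$ be the set of $\theta$ such that
\[
\norm{f-F\circ G_\theta}<1-3\gamma
\]
for some layer $F$ with weights $W_d$ and transfer functions bounded by $1$. If every $U(f)$ is dense, then $G_\theta$ is universal for $W_d$ for generic $\theta$. The transfer functions representing any $f\in C(X)$ can be bounded by $4d\norm f$.
\end{lemma}

\begin{proof}
Each $U(f)$ is open, since layers are uniformly continuous on bounded sets. Let $(f_i)$ be a dense sequence in the unit ball of $C(X)$, and let $\theta\in\bigcap_iU(f_i)$. Given $f\ne0$, choose $f_i$ within $\gamma$ of $f/\norm f$. Rescaling the layer for $f_i$ gives a layer $F$, with transfer functions bounded by $\norm f$, such that
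\[
\norm{f-F\circ G_\theta}\le(1-2\gamma)\norm f .
\]
Repeat this with the residual. The weights are the same at every step, so the transfer functions can be added unit by unit. Each resulting series converges uniformly and is bounded by $\norm f/(2\gamma)=4d\norm f$, and the residuals tend to zero.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Cascade Layer Representation]\label{thm:cascade}
Let $d=n+1$ and $W_d=(w_1,\dots,w_N)$, so that $N\le\exp(c\sqrt d\log^2d)$. For a generic $g\in C(I^n)$, every $f\in C(I^n)$ can be written as
\[
f(x)=\sum_{k=1}^N\Phi_k\big(\ip{w_k}{(x,g(x))}\big),\qquad x\in I^n,
\]
with continuous $\Phi_k$ satisfying $\sup|\Phi_k|\le4d\norm f$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:baire} with $\mathcal G=C(I^n)$ and $G_g(x)=(x,g(x))$. Fix $f$ with $\norm f\le1$, a function $g_0\in C(I^n)$ and $\varepsilon>0$. We must find $g\in U(f)$ with $\norm{g-g_0}<\varepsilon$.

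Extend $f$ and $g_0$ to $\R^n$ by composing them with the nearest point projection onto $I^n$. Regard $f$ as a function on $\R^d$ that ignores the last coordinate. Choose $\rho\in(0,\varepsilon)$ so that $f$ varies by at most $\gamma$ over distances up to $2\rho$. By Lemma~\ref{lem:cover}, the graph of $g_0$ over $I^n$ is covered by boxes $B_i$ of diameter less than $\rho$ that straddle $g_0$ and whose faces form a $\rho$-system. Write $P_i$ and $a_i^\pm$ for their data in \eqref{eq:box}. Lemma~\ref{lem:decode} gives a layer $F$ for which the open set
\[
O=\{p\in\R^d:|f(p)-F(p)|<1-4\gamma\}
\]
contains the compact set $Z=\bigcup_i\partial B_i$. It suffices to find a continuous $g$, within $\rho$ of $g_0$, whose graph lies in $O$.

Let $\pi_i$ be the nearest point projection onto $\overline{P_i}$. For $\Lambda>0$ define the continuous function
\[
g(x)=\max_i\big(a_i^+(\pi_ix)-\Lambda|x-\pi_ix|\big),\qquad x\in I^n .
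\]
The sets $P_i$ cover $I^n$, so $g>g_0$. Fix $x$ and an index $i$ attaining the maximum. Then
\[
\Lambda|x-\pi_ix|<a_i^+(\pi_ix)-g_0(x)\le C_0,
\]
where $C_0$ does not depend on $x$, $i$ or $\Lambda$. The function $g_0$ is uniformly continuous, and $g_0-a_i^-$ has a positive minimum on $\overline{P_i}$. So for all sufficiently large $\Lambda$, uniformly in $x$,
\begin{equation}\label{eq:between}
a_i^-(\pi_ix)<g_0(x)<g(x)\le a_i^+(\pi_ix).
\end{equation}
In particular $|g(x)-g_0(x)|<\rho$.

If $x\in\overline{P_i}$, then $(x,g(x))$ lies on the top face of $B_i$. Otherwise $\pi_ix\in\partial P_i$, and by \eqref{eq:between} the point $(\pi_ix,g(x))$ lies on a side face of $B_i$. In both cases $(x,g(x))$ is within $C_0/\Lambda$ of $Z$. For large $\Lambda$ the graph of $g$ therefore lies in $O$.
\end{proof}

The fully connected networks of \citet{mccane} dispense with skip connections and keep the input available through invertible maps. The next theorem determines when an invertible map can prepare its input for a single exact layer. For an open ball $\Omega\subset\R^d$, let $\mathcal H(\Omega)$ be the group of homeomorphisms of $\R^d$ that fix every point outside $\Omega$. Its uniform topology is given by the complete metric $\sup|h-\tilde h|+\sup|h^{-1}-\tilde h^{-1}|$.

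\begin{theorem}[Representation After an Invertible Map]\label{thm:invertible}
Let $d\ge2$ and let $X\subset\Omega$ be nonempty and compact.
\begin{itemize}
\item[(i)] If $X$ has empty interior, then $h|_X$ is universal for $W_d$ for a generic $h\in\mathcal H(\Omega)$.
\item[(ii)] If $X$ has nonempty interior, then no continuous $G:X\to\R^d$ is universal for any finite list of weights.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We verify the hypothesis of Lemma~\ref{lem:baire}. Fix $h_0\in\mathcal H(\Omega)$, a function $f_0\in C(X)$ with $\norm{f_0}\le1$, and $\varepsilon>0$. Let $K=h_0(X)\subset\Omega$, and extend $f_0\circ h_0^{-1}$ from $K$ to a uniformly continuous $f:\R^d\to[-1,1]$. Put $\kappa=2^d(3\sqrt d+2)$. Choose $\rho>0$ so that $\kappa\rho<\varepsilon$, the closed $\rho$-neighbourhood of $K$ lies in $\Omega$, and $f$ varies by at most $\gamma$ over distances up to $\kappa\rho$. Lemmas~\ref{lem:cover} and~\ref{lem:decode} give boxes covering $K$ and a layer $F$ such that $O=\{|f-F|<1-4\gamma\}$ contains the boundary of every box.

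We push $K$ into $O$ one box at a time. When it is the turn of a box $B$, the current image of $K$ is compact and has empty interior, so it misses a neighbourhood of some $o\in B$. Apply the homeomorphism that is the identity outside $B$ and is given on $\overline B$ by
\[
o+s(b-o)\longmapsto o+s^\alpha(b-o),\qquad b\in\partial B,\quad0\le s\le1 .
\]
For small $\alpha>0$ it takes the part of the current image that lies in $B$ into $O$. Let $h\in\mathcal H(\Omega)$ be the composition of these maps.

Follow a point of $K$ through this process. On at least one turn its current position is in the current box, since otherwise it would never move and would belong to no box. After the last such turn it is in $O$, and it does not move again. Hence $h(K)\subset O$, whatever the order of the boxes.

We choose the order so that $h$ is close to the identity. Tile $\R^d$ by a grid of cubes of side $3\rho$, coloured with $2^d$ colours according to the parities of their indices. Assign each box to a cube containing its anchor, and treat the colours one after another. Two intersecting boxes of the same colour have anchors less than $2\rho$ apart, so they are assigned to the same cube. Consecutive boxes that move a given point intersect. During one colour, a point that moves therefore stays within $\rho$ of a single cube, and is displaced by at most $(3\sqrt d+2)\rho$. Thus $|h(p)-p|\le\kappa\rho<\varepsilon$ for all $p$. For $p\in K$,
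\[
|f(p)-F(h(p))|\le\gamma+|f(h(p))-F(h(p))|<1-3\gamma .
\]
So $h\circ h_0$ belongs to $U(f_0)$ and is uniformly within $\varepsilon$ of $h_0$.

(ii) This is the classical difference argument for ridge functions. Suppose that $G$ is universal for $w_1,\dots,w_N$. Then $G$ is injective, so by invariance of domain $G(X)$ contains a ball, with centre $p$ say. Choose nonzero vectors $u_k\perp w_k$ with $|u_{k+1}|=|u_k|/3$, so short that all the points
\[
p_S=p+\sum_{k\in S}u_k,\qquad S\subset\{1,\dots,N\},
\]
lie in the ball. These points are distinct. Every layer $F$ with the given weights satisfies $\sum_S(-1)^{|S|}F(p_S)=0$, since the terms for its $k$th unit cancel in pairs. A continuous function on $X$ that equals $1$ at $G^{-1}(p)$ and $0$ at all other $G^{-1}(p_S)$ is therefore not represented.
\end{proof}

\begin{corollary}[Number of Inputs]\label{cor:width}
Let $X$ be a nonempty compact metric space and $d\ge2$. Some $G:X\to\R^d$ is universal for a finite list of weights if and only if $X$ embeds in $\R^d$ and $\dim X<d$. For $X=I^n$ with $n\ge2$, the least possible number of inputs is $n+1$.
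\end{corollary}

\begin{proof}
A universal map is injective, and hence an embedding. A subset of $\R^d$ has dimension $d$ exactly when it has nonempty interior \citep[Chapter IV]{hurewicz}. Now apply Theorem~\ref{thm:invertible}.
\end{proof}

Finally we return to cascades whose units share one smooth transfer function, using a device like that of \citet{maiorov}. Let $W^{m,\infty}(I^n)$, $m\ge1$, denote the set of $C^m$ functions on $I^n$ whose partial derivatives of orders $0$ to $m$ have uniform norms summing to at most $1$.

\begin{corollary}[Two Layer Cascade Approximation]\label{cor:smooth}
There is a real analytic, nonpolynomial $\sigma:\R\to\R$ with the following property. For every $g_0\in C(I^n)$ and $\varepsilon>0$ there is a shallow network $g_1$ with transfer function $\sigma$ such that $\norm{g_1-g_0}<\varepsilon$ and, for every $f\in W^{m,\infty}(I^n)$,
\[
\inf_{b\in\R^N}\ \max_{x\in I^n}\Big|f(x)-\sum_{k=1}^N\sigma\big(\ip{w_k}{(x,g_1(x))}+b_k\big)\Big|<\varepsilon .
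\]
Here $N$ and the $w_k$ are those of Theorem~\ref{thm:cascade}. The width of $g_1$ may depend on $g_0$ and $\varepsilon$.
\end{corollary}

\begin{proof}
By \citet{birkhoff}, there is an entire function whose real translates approximate every entire function locally uniformly. Let $\sigma$ be its real part on $\R$. The translates of $\sigma$ approximate every continuous function uniformly on compact intervals, so $\sigma$ is not a polynomial.

Take $g$ as in Theorem~\ref{thm:cascade} with $\norm{g-g_0}<\varepsilon$. By the Arzel\`a--Ascoli theorem, $W^{m,\infty}(I^n)$ has a finite $\varepsilon/2$-net. Represent each member of the net by Theorem~\ref{thm:cascade}, and replace its transfer functions by translates of $\sigma$ with total error less than $\varepsilon/2$. These finitely many strict inequalities persist when $g$ is replaced by a sufficiently close $g_1$. Shallow networks with a continuous nonpolynomial transfer function are dense in $C(I^n)$ \citep{leshno}, so $g_1$ can be such a network.
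\end{proof}

\section{Discussion}

When the transfer functions are free, passing only one number between layers does not limit what the next layer can represent. Any continuous incoming scalar can be changed by an arbitrarily small amount so that one layer of fixed size removes every continuous residual. Theorem~\ref{thm:classical} uses $2n+1$ for both the number of units in the last layer and the number of its inputs. Our results separate the two: Sternfeld's bound is a bound on units, while $n+1$ inputs are necessary and sufficient. For $n\ge2$, the least number of units in a universal cascade layer lies between $2n+1$ and $\exp(O(\sqrt n\log^2n))$. We do not know whether polynomially many suffice.

As in Kolmogorov's theorem, the price is roughness. For fixed $C^1$ functions $u_1,\dots,u_N$ on a planar domain, the sums $\sum_k\Phi_k\circ u_k$ never give all continuous functions \citep{vitushkin}. For $n\ge2$, a scalar satisfying \eqref{eq:main} for all $f$ is therefore not $C^1$ on any open set. Our proof relies on the steep side faces of upright boxes, and leaves open whether the scalar can be Lipschitz.

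The scalar is independent of the target and, by Kolmogorov's theorem, is the output of one fixed network of continuous units. We have not shown that this network can itself be a cascade; Corollary~\ref{cor:smooth} gives only an approximate version. Nor do our results give rates for the logistic function or $\tanh$. They neither use nor confirm the exponential depth bounds stated by \citet{mccane}, whose proof needs control of the derivatives of the rescaled residual as well as its size.

\end{document}
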